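# The worst-case iteration count of the constrained active signature method

Claude

*Autonomous unpublished manuscript*

In this paper we determine how fast the number of iterations of the Constrained Active Signature Method can grow with the number $s$ of switching variables and the number $p$ of inequality constraints. A nondegenerate run has at most $2\cdot3^s2^p+s+p$ iterations. We prove that both bases are optimal for the rule that releases the most violated condition. For every positive definite penalty matrix of order at least $s+p$, there is a problem on which a nondegenerate run visits $3^{s-O(\sqrt s)}2^{p-O(\sqrt p)}$ different signatures. The quadratic penalty is essential: under the linear independence kink qualification, the feasible set has at most $(1+\sqrt2)^s\big(\frac{1+\sqrt5}2\big)^p$ vertices. The case $s=0$ yields the lower bound $2^{p-O(\sqrt p)}$ for the Lawson–Hanson algorithm and for Wolfe's method. We do not bound the size of the coefficients in these examples.

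**Keywords:** abs-linear form; active signature method; worst-case complexity; active set method; nonnegative least squares

## 1 Introduction

The Active Signature Method of Griewank and Walther [6] finds local minimizers of piecewise linear functions. Kreimeier, Walther and Griewank [9] extended it to piecewise linear constraints. Their Constrained Active Signature Method (CASM) adds a quadratic penalty to the objective and solves one equality constrained quadratic problem per iteration. Its convergence proof rests on the finiteness of the set of signatures.

For a variant of Nesterov's test function, the iteration counts reported in [9, Ex. 5.3] grow exponentially, but stay far below the number $2^s$ of definite signatures. However, CASM also stops on kinks and on constraints, so that $3^s2^p$ signatures are at its disposal. How many of them can a single run visit?

Known lower bounds do not settle this question, even for $s=0$. The examples of Klee and Minty [8] and the deformed products of Amenta and Ziegler [2] yield exponentially long simplex paths. Bach, Disser, Huiberts and Mosis [3] obtain $2^{p/2}-1$ iterations of an active set method for every pivot rule. All these paths move from vertex to vertex, so McMullen's upper bound theorem [12] limits their length to $O(\phi^p)$, where $\phi=(1+\sqrt5)/2$. De Loera, Haddock and Rademacher [4] force Wolfe's method [15], with the minimum norm insertion rule, through about $2^{p/4}$ faces for $p$ points.

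The trivial bounds are known to be essentially sharp for methods of a different kind. Principal pivoting can visit all $2^p$ complementary bases [5, 13], but its iterates are infeasible. The lasso path can have $(3^s+1)/2$ pieces [11], but it consists of solutions of varying problems. CASM keeps its iterates feasible and decreases one fixed objective.

We show that CASM can nevertheless visit all signatures up to a subexponential factor (Theo. 4.1). It can thus solve exponentially more subproblems than there are definite signatures. We also show that no example moving along vertices can achieve this (Prop. 2.3).

The proof starts from a counter with one auxiliary variable per carry operation. Its recursive structure, in which a short detour separates repetitions of a smaller run, follows [8, 4]. The auxiliary variables cost a constant factor in the exponent. The new step removes this loss: once a counter has finished, it exerts no force on its auxiliary variables, so that slower counters can use the same variables at a larger scale.

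**Definition 1.1** (Constrained abs-linear problem). We consider
$$
\begin{aligned}
\min\quad & f=a^\top x+b^\top z\\
\text{s.t.}\quad & G(x,z,|z|)=0,\quad H(x,z,|z|)\le0,\quad z=c+Zx+Mz+L|z|,
\end{aligned}\tag{CALOP}
$$
with $x\in\mathbb R^n$, $z\in\mathbb R^s$, strictly lower triangular matrices $M,L$, and affine maps $G,H$ with $m$ and $p$ components. For a symmetric positive definite matrix $Q$, we put $f_Q=f+\frac12x^\top Qx$.

**Definition 1.2** (Working space, LIKQ). A *signature* is a pair $(\sigma,\omega)\in\{-1,0,1\}^s\times\{-1,0\}^p$. Replacing $|z|$ by $\operatorname{diag}(\sigma)z$ makes $z,G,H$ and $f$ affine functions of $x$. The *working space* $W(\sigma,\omega)$ is then given by
$$G=0,\qquad z_i=0\ \text{ if }\sigma_i=0,\qquad H_j=0\ \text{ if }\omega_j=0 .$$
The signature of a feasible point is $(\operatorname{sgn}z,\operatorname{sgn}H)$. The *linear independence kink qualification* (LIKQ) holds there if these equations are linearly independent for its signature. The point is a *vertex* if this working space is a single point.

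In contrast to [9], we include a vanishing switching variable in LIKQ even if its modulus is never used.

Section 2 recalls CASM and contains the upper bounds. Section 3 constructs long runs for quadratic problems with sign constraints, and Section 4 transfers them to CASM. An example and the consequences for two classical methods follow in Section 5. Section 6 gives a summary and an outlook.

## 2 The method and two upper bounds

Let $x$ minimize $f_Q$ on its working space, and assume LIKQ. One can then move off one active kink or constraint while keeping the others. We call the derivative of $f_Q$ per unit of $|z_k|$ or $-H_j$ the *slope* of this release. It does not depend on the direction chosen, because $x$ is stationary on the working space.

The slope of a constraint is its multiplier $\nu_j$. A kink has two slopes, and the smaller one is the quantity tested in [9, Eq. (34)]. Both facts follow by multiplying the stationarity conditions [9, Eq. (27a,b)] by the direction. With the selection rule suggested in [9, Sec. 4.1], the method reads as follows.

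**Algorithm 1** (CASM). Start with a feasible point $x$ and its signature $(\sigma,\omega)$.

1. Compute the minimizer $\hat x$ of $f_Q$ on $W(\sigma,\omega)$.
2. Move $x$ towards $\hat x$. If some $z_i$ with $\sigma_i\ne0$ or some $H_j$ with $\omega_j\neq0$ becomes zero on the way, stop there, set that entry of the signature to zero, and go to 1. Otherwise the step is *full*.
3. If a constraint has negative slope, release the constraint with the most negative slope. Otherwise, if a kink has a negative slope, release the kink with the most negative slope to the corresponding side. After a release go to 1. If there is none, stop.

An iteration is one execution of step 1. A run is *nondegenerate* if LIKQ holds at all iterates, all step sizes are positive, and no two of the events in step 2, including the arrival at $\hat x$, coincide.

**Proposition 2.1.** *The full steps of a nondegenerate run have different signatures and different end points. If there are $N$ of them, the run has at most $2N+s+p$ iterations. In particular, it has at most $2\cdot3^s2^p+s+p$ iterations.*

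*Proof.* The value of $f_Q$ never increases, and it decreases strictly in the step after a release. At the end of a full step, this value is determined by the signature. This proves the first claim. Every other iteration adds a zero to the signature. There are at most $s+p$ zeros, and only a release removes one. ∎

**Remark 2.2.** Suppose that the feasible set is bounded and that $f$ is not constant on any working space of positive dimension. Let $Q=\varepsilon Q_0$. As $\varepsilon\to0$, the minimizers on these finitely many spaces tend to infinity. Hence, for small $\varepsilon$, all full steps end at vertices.

Such runs obey a much smaller bound. The proof combines the interval argument for the upper bound theorem [1, 12] with a random choice of sets as in [14].

**Proposition 2.3.** *If LIKQ holds at every feasible point, there are at most $(1+\sqrt2)^s\phi^p$ vertices. Hence, a nondegenerate run whose full steps end at vertices has at most $2(1+\sqrt2)^s\phi^p+s+p$ iterations.*

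*Proof.* Fix $\sigma\in\{-1,1\}^s$. The feasible points with $\sigma_iz_i\ge0$ for all $i$ form a polyhedron with $s+p$ inequalities. At each of its points, the equations and tight inequalities differ from those in Def. 1.2 by an invertible triangular transformation. They are therefore linearly independent.

Choose a linear function that is not constant on any edge of the polyhedron. Split the set $T(v)$ of tight inequalities at a vertex $v$ into $T^+(v)$ and $T^-(v)$, according to whether relaxing the inequality increases or decreases this function. If $T^+(v)\subset R\subset T(v)$, then $v$ is the unique maximizer on the face where $R$ is tight. Thus each set $R$ belongs to at most one $v$. The same holds for $T^-$.

Let $R$ contain inequality $i$ with probability $\pi_i$, independently for all $i$. For both signs we obtain
$$\sum_v\ \prod_{i\in T^\pm(v)}\pi_i\prod_{i\notin T(v)}(1-\pi_i)\le1 .$$
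The Cauchy–Schwarz inequality gives
$$\sum_v\ \prod_{i\in T(v)}\frac{\sqrt{\pi_i}}{1-\pi_i}\le\prod_i\frac1{1-\pi_i}.$$
Take $\sqrt{\pi_i}=\sqrt2-1$ for kinks and $\sqrt{\pi_i}=1/\phi$ for constraints. The quotients on the left are then $1/2$ and $1$, respectively. If $v$ has $h(v)$ active kinks, this yields
$$\sum_v2^{-h(v)}\le\Big(\frac{1+\sqrt2}2\Big)^s\phi^p .$$
Now sum over all $\sigma$. Each vertex occurs $2^{h(v)}$ times, which proves the bound. The last claim follows from Prop. 2.1. ∎

## 3 Long runs for problems with sign constraints

In this section, we minimize a convex quadratic function over the nonnegative orthant. Later, a single variable will become a constraint or one side of a kink, and a pair of variables will become both sides of a kink.

### 3.1 Ramps

Let $g$ be an affine map from $\mathbb R^N$ to itself with Jacobian $J$. Usually $g$ is a gradient, but we also need limits that are not. A point $w\ge0$ with support $S$ is a *rest point* if $g_S(w)=0$ and $J_{SS}$ is nonsingular. The origin is always a rest point.

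**Definition 3.1** (Ramp, run). Let $w$ be a rest point with support $S$, and let $g_j(w)<0$. In the *ramp* of $j$, the *entering* variable $w_j$ increases from zero. The *free* variables $w_S$ are determined by $g_S=0$, and all others stay zero. A free variable that reaches zero leaves $S$. The ramp ends when $g_j=0$.

The ramp is *strict* if it ends, all matrices $J_{SS}$ that occur are nonsingular, and the variables reach zero one at a time, none of them at the end. A *run* is a finite sequence of consecutive strict ramps starting at the origin. It is

- *greedy* if, at the start of each ramp, $g_j<g_i$ for all $i\ne j$;
- *ordered* if, at the start of each ramp, $g_i>0$ for all $i<j$ outside the support.

On the last segment of a strict ramp, $g_j$ has nonzero slope. Hence its end is again a rest point. Ramps do not change if the components of $g$ are multiplied by positive constants.

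**Lemma 3.2.**

*(a) A finite sequence of consecutive strict ramps persists under small changes of $g$, with the same entering and leaving variables. Its breakpoints depend continuously on $g$. Greedy runs stay greedy, and ordered runs stay ordered.*

*(b) An ordered run of a gradient becomes greedy after a positive scaling of the variables.*

*Proof.* (a) Each breakpoint solves a nonsingular linear system. The order of events and the choice of entering variables are described by finitely many strict inequalities at these points.

(b) Substitute $w_i=C^{-i}w_i'$, which multiplies the $i$th derivative by $C^{-i}$, and take $C$ large. ∎

We will distinguish a set $Y$ of *carry variables*. Some of the other variables will be grouped into *pairs*. A run *respects the pairs* if no ramp has both members of a pair among its free and entering variables.

**Definition 3.3** (Pulse). Let $\psi$ be a linear form that involves no carry variable. A ramp is a *pulse* if

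- no carry variable is free or entering;
- on its first segment, $\psi$ rises from a value below $1/8$ to a value above $1/4$;
- at its end, all variables occurring in $\psi$ are zero.

A run is *clocked by $\psi$* if $\psi<1/8$ along every ramp that is not a pulse.

These properties also persist in the situation of Lemma 3.2(a).

### 3.2 A counter

Our counters have the form
$$q(w)=\frac12\sum_{i\in F}e_i\big((Aw)_i-t_i\big)^2+\gamma^\top w ,\tag{1}$$
where the rows are indexed by a subset $F$ of the variables. We require $e,t>0$, that $A\ge0$ has no zero column, and that the columns in $F$ form the identity. Moreover, $\gamma_F=0$ and $\gamma_i>0$ for $i\notin F$. At the rest point with support $F$, all squares vanish and $\nabla q=\gamma$.

**Lemma 3.4.** *Let $k\ge1$ and $\rho\in\{2,3\}$. There is a function of the form (1), with two distinguished variables $r_1,r_2\in F$ and $(\rho-1)k$ carry variables outside $F$, that has the following properties.*

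1. *It has an ordered run ending with support $F$. This run is clocked by $\psi=r_2-2r_1$ and has $\rho^k$ pulses.*
2. *The column of each carry variable has the entries $2$ and $4$ in the rows $r_1$ and $r_2$.*
3. *For $\rho=2$, there are $k+4$ variables besides the carry variables. For $\rho=3$, there are four such single variables and $k$ pairs. The run respects the pairs. The members of a pair have equal columns, and one of them lies in $F$.*

*Proof.* Start with $\frac12(r_1-1)^2+\frac12(r_2-1)^2$. In its ordered run, $r_1$ and then $r_2$ rise to $1$, and $\psi\le0$ throughout.

**Adding a level.** Let $q$ have the form (1) and an ordered run ending with support $F$. Append variables $\xi_1,\dots,\xi_4$, in this order, and put
$$\ell(\xi)=\tfrac12(\xi_1+\xi_2+\xi_3+\xi_4-4)^2+3\xi_1+2\xi_2+\xi_3 .$$
Choose a vector $d>t$ for which the ratios $t_i/d_i$ are distinct, and define
$$q^+(w,\xi)=\frac12\sum_{i\in F}e_i\big((Aw)_i+(\xi_1+\xi_3)d_i-t_i\big)^2+\gamma^\top w+E\,\ell(\xi).$$
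This has the form (1) with the set $F\cup\{\xi_4\}$. We call it a ternary level. A binary level is obtained by omitting $\xi_1$ and $\xi_2$.

Divide the $\xi$-components of $\nabla q^+$ by $E$ and let $E\to\infty$. In the limit, $\xi$ is governed by $\ell$ alone. Its rest point with support $\{\xi_i\}$ is $\xi_i=i$, and there $\partial_l\ell=i-l$. The limit map has the following ordered run.

1. The old run takes place with $\xi=0$.
2. The variable $\xi_1$ rises to $1$. Each $w_i=t_i-\xi_1d_i$, $i\in F$, leaves on the way. At the end, $w=0$ and all terms $\xi_1d_i-t_i$ are positive. Hence all derivatives with respect to $w$ are positive.
3. The variable $\xi_2$ enters. The variable $\xi_1$ leaves at $\xi_2=1$, and $\xi_2$ rises to $2$. The old run takes place again.
4. The variable $\xi_3$ enters. The old variables leave as in item 2, and then $\xi_2$ leaves at $\xi_3=2$. The ramp ends at $\xi_3=3$, where again all derivatives with respect to $w$ are positive.
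5. The variable $\xi_4$ enters. The variable $\xi_3$ leaves at $\xi_4=3$, and $\xi_4$ rises to $4$. The old run takes place a third time.

For a binary level, omit items 2 and 3 and the departure of $\xi_2$. All ramps are strict. By Lemma 3.2(a), the same run occurs for a large finite $E$.

**Choosing the levels.** First add one binary level with $(d_{r_1},d_{r_2})=(4,2)$. Its variables are not declared carry variables. On the first segment of the ramp of $\xi_3$, we have $\psi=-1+6\xi_3$ for $0\le\xi_3\le1/4$. At the end of this ramp, $r_1=r_2=0$. It is therefore a pulse, and $\psi\le0$ on all other ramps.

Then add $k$ levels, binary for $\rho=2$ and ternary for $\rho=3$, with $(d_{r_1},d_{r_2})=(2,4)$. Their variables $\xi_1,\xi_3$ are the carry variables, and $(\xi_2,\xi_4)$ is a pair. The new ramps satisfy $r_2\le r_1$, hence $\psi\le0$. During each of the $\rho$ repetitions of the old run, the new carry variables are zero. Thus every level multiplies the number of pulses by $\rho$. ∎

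### 3.3 Sharing the carry variables

Next, we modify the counter such that, once it has finished, it accepts arbitrary nonnegative values of the carry variables at no cost. We also introduce a parameter $\alpha$ that resets it. From now on, $y$ denotes its carry variables and $w$ its other variables.

**Lemma 3.5** (Block). *For $k\ge1$ and $\rho\in\{2,3\}$, there is a function*
$$P(w,y,\alpha)=\tfrac12\|R(w,y,\alpha)\|^2+\gamma^\top w$$
*with $R$ affine, a set $F$ of $w$-variables, and a linear form $\psi_P(w)$, with the following properties.*

1. *We have $\gamma_F=0$ and $\gamma_i>0$ for $i\notin F$. The Jacobian of $R$ with respect to $w_F$ is square and nonsingular.*
2. *The function $P(\cdot,\cdot,0)$ has a greedy run ending with support $F$. This run is clocked by $\psi_P$, has $\rho^k$ pulses, and respects the pairs.*
3. *For $y\ge0$ and $\alpha\le1/8$, the solution $w$ of $R=0$ supported in $F$ satisfies $w_F>0$ and $\psi_P(w)\le0$.*
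4. *Let $y=0$ and increase $\alpha$ from $1/8$ to $1/4$. Keep the free variables, initially those in $F$, optimal, and remove each one when it reaches zero. Then all of them leave, at distinct values $\alpha\in(1/8,1/4)$, and $\psi_P\le0$ throughout.*

*There is one single variable more than in Lemma 3.4. The columns of $R$ belonging to a pair are positive multiples of each other, and one member of each pair lies in $F$.*

*Proof.* Take the counter of Lemma 3.4. Denote its final support by $F_0$, and split its linear term as $\gamma^\top w+\bar\gamma^\top y$, where $\bar\gamma>0$. Append a last variable $\tau$, with no linear term, and put $F=F_0\cup\{\tau\}$. Choose distinct numbers $\theta_i\in(1/8,1/4)$, $i\in F$, such that $\theta_\tau$ is the smallest and $\theta_{r_2}<\theta_{r_1}$. Define
$$
\begin{aligned}
R_i&=\sqrt{e_i}\,\Big(\big(A(w,y)\big)_i-t_i(1-\alpha/\theta_i)-\kappa\tau\Big),\qquad i\in F_0,\\
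R_\tau&=\eta^{-1/2}\big(\tau-(1-\alpha/\theta_\tau)-\eta\,\bar\gamma^\top y\big),
\end{aligned}
$$
and let $\psi_P=r_2-2r_1$. Property 1 is clear.

For $\alpha=\tau=0$, we have
$$\tfrac12R_\tau^2=\frac1{2\eta}+\bar\gamma^\top y+\frac\eta2(\bar\gamma^\top y)^2 .$$
Hence, for small $\eta>0$, the ordered run of the counter persists, independently of $\kappa$. Fix such an $\eta$. Then choose $\kappa>0$ with $\kappa\eta\bar\gamma_l\ge A_{il}$ for all rows $i$ and all carry variables $l$.

At the end of this run, $\tau$ is the only variable with a negative derivative, and the other zero variables have positive derivatives. In the ramp of $\tau$, we have $w_i=t_i+\kappa\tau$ for $i\in F_0$ and $\psi_P<0$. The ramp ends at $\tau=1$. This gives property 2 with an ordered run.

The solution in property 3 is
$$
\begin{aligned}
\tau&=1-\alpha/\theta_\tau+\eta\,\bar\gamma^\top y,\\
w_i&=t_i(1-\alpha/\theta_i)+\kappa(1-\alpha/\theta_\tau)+\sum_l(\kappa\eta\bar\gamma_l-A_{il})\,y_l,\qquad i\in F_0.
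\end{aligned}\tag{2}
$$
It is positive. Compare the three nonnegative terms of $w_i$ for $i=r_2$ and $i=r_1$. The second terms agree, and the third is no larger for $r_2$ by Lemma 3.4(2). For the first terms, $\theta_{r_2}<\theta_{r_1}<2\theta_{r_2}$ gives
$$1-\alpha/\theta_{r_2}\le2(1-\alpha/\theta_{r_1})\qquad\text{for }\alpha\le1/8 .$$
Thus $\psi_P\le0$.

For $y=0$, Eq. (2) shows that $\tau$ leaves first, at $\alpha=\theta_\tau$. Afterwards, the free variables occur in separate rows and equal $t_i(1-\alpha/\theta_i)$. Each leaves at $\alpha=\theta_i$, and $r_2\le r_1$ throughout. This proves property 4.

Finally, scale the variables as in Lemma 3.2(b), transforming $\psi_P$ accordingly. The run becomes greedy, and the other properties are unaffected. ∎

The following lemma is the main step. It multiplies the number of pulses without adding carry variables.

**Lemma 3.6** (Stacking). *Let $q(x)$ be a convex quadratic function with a greedy run that is clocked by $\psi$, has $T$ pulses, and respects the pairs. Let $P$ be a block as in Lemma 3.5. Identify its carry variables $y$ with some of the carry variables of $q$, and let $w$ be new variables. For small $\varepsilon>0$, the convex quadratic function*
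$$q^\varepsilon(x,w)=q(x)+\varepsilon P\big(w/\varepsilon^2,\;y/\varepsilon^2,\;\psi(x)\big)\tag{3}$$
*has a greedy run that is clocked by $\psi_P(w/\varepsilon^2)$, has $(T+1)\rho^k$ pulses, and respects the pairs.*

*This run consists of the old ramps, with a copy of the run of $P$ inserted at the beginning and after each old pulse. At the start of each old ramp and at the end of the run, the old variables have their old values and derivatives, and the new variables that are zero have positive derivatives.*

*Proof.* Write $\tilde w=w/\varepsilon^2$ and $\tilde y=y/\varepsilon^2$. Call a point *relaxed* if $w$ has support $F$ and $R(\tilde w,\tilde y,\psi(x))=0$. At such a point,
$$\nabla_xq^\varepsilon=\nabla q,\qquad \nabla_wq^\varepsilon=\gamma/\varepsilon .\tag{4}$$
Hence, at a relaxed point above the start of an old ramp, the greedy rule selects the old entering variable. We consider three situations.

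**Old ramps that are not pulses.** Suppose that the ramp starts at a relaxed point. Minimizing over the free variables $w_F$ makes the second term of (3) vanish identically. So $x$ follows exactly the old ramp. Along it, $y\ge0$ and $\psi<1/8$. By Lemma 3.5(3), no variable in $F$ leaves and $\psi_P(\tilde w)\le0$. The ramp is strict, because eliminating $w_F$ leaves the old nonsingular matrices. It ends at a relaxed point.

**Old pulses.** Again, start at a relaxed point. No carry variable is free or entering, so $y=0$ throughout. Use the coordinates $(x,\tilde w)$ and omit the carry variables. Divide the $\tilde w$-components of the gradient by $\varepsilon$. As $\varepsilon\to0$, the resulting affine map converges to
$$\big(\nabla q(x),\ \nabla_wP(\tilde w,0,\psi(x))\big).$$
For this map, $x$ follows the old pulse. On its first segment, $\psi$ passes through $[1/8,1/4]$. By Lemma 3.5(3,4), all variables in $F$ leave, one at a time, in the interior of this segment. The matrices involved are block triangular and nonsingular, so the ramp is strict.

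By Lemma 3.2(a), the same happens for small $\varepsilon$, with $\psi_P(\tilde w)<1/8$ throughout. At the end, $w=0$ and the support is the old support $S$. This set contains neither carry variables nor variables of $\psi$. The second term of (3) is therefore constant on the corresponding face, and the end point is exactly the old rest point.

**Inserted runs.** Start at such an end point, or at the origin with $S=\emptyset$. Keep all variables other than $x_S,w,y$ at zero, so that $\psi(x)=0$. In the coordinates $(x_S,\tilde w,\tilde y)$, we have
$$
\nabla_{x_S}q^\varepsilon=\nabla_{x_S}q,\qquad
\varepsilon\nabla_wq^\varepsilon=\nabla_wP,\qquad
\varepsilon\nabla_yq^\varepsilon=\nabla_yP+\varepsilon\nabla_yq .
$$
Here $\nabla q$ is evaluated at $y=\varepsilon^2\tilde y$. In the limit $\varepsilon\to0$, the variables $x_S$ stay at their positive rest values, while $(\tilde w,\tilde y)$ performs the run of $P(\cdot,\cdot,0)$. By Lemma 3.2(a), these ramps persist for small $\varepsilon$.

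Each entering variable has a negative derivative of order $1/\varepsilon$, and it is the unique smallest derivative among those of $w$ and $y$. All other derivatives stay bounded. Hence the choices are greedy. Since $S$ contains no carry variable, the $\rho^k$ pulses of the block are pulses of the new run. The final support is $S\cup F$, and its rest point is the relaxed point above the old rest point.

The three situations fit together to form the claimed run. Only finitely many conditions on $\varepsilon$ occur. No ramp involves both members of a pair, and the last assertion follows from Eq. (4). ∎

**Proposition 3.7.** *Let $B,k,B',k'$ be nonnegative integers with $B+B'\ge1$, where $k\ge1$ if $B\ge1$ and $k'\ge1$ if $B'\ge1$. There is a convex quadratic function $q$ of*

- *$Bk$ pairs $(u_i,v_i)$,*
- *$5B+2k$ single variables of the first kind, and*
- *$B'(k'+5)+k'$ single variables of the second kind,*

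*with a greedy run of at least $3^{Bk}2^{B'k'}$ ramps that respects the pairs. It has the following properties.*

1. *If $w_O$ denotes the single variables, then*
$$q=\hat q\big(w_O,(\lambda_iu_i+\lambda_i'v_i)_i\big)+\sum_i\gamma_iu_i$$
*with a convex quadratic function $\hat q$ and $\lambda_i,\lambda_i',\gamma_i>0$.*
2. *Whenever a variable that is not of the second kind enters, all zero variables of the second kind have positive derivatives.*
3. *At the end of the run, all zero variables have positive derivatives.*

*Proof.* Take disjoint sets $Y_1$ and $Y_2$ of $2k$ and $k'$ carry variables. Start with their sum as objective, the empty run, and $\psi=0$. Use Lemma 3.6 to stack $B$ blocks with $\rho=3$ and carry variables $Y_1$. Then stack $B'$ blocks with $\rho=2$ and carry variables $Y_2$. The variables of the second kind are $Y_2$ and the variables of the last $B'$ blocks.

The counts and property 1 follow from Lemmas 3.5 and 3.6. Property 3 holds initially and is preserved by Lemma 3.6. After the first $B$ steps, property 2 holds because each variable in $Y_2$ has derivative $1$. In the remaining steps, only variables of the second kind enter in the inserted ramps. Hence Lemma 3.6 preserves property 2 as well. ∎

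## 4 The lower bound for CASM

We now turn the pairs into kinks. The objective depends on a pair through a weighted modulus, and we make this modulus an independent variable by a steep version of the chain in Nesterov's function [7]. This avoids equality constraints.

**Theorem 4.1.** *Let $s,p\ge0$ and $n\ge\max\{1,s+p\}$, and let $Q\in\mathbb R^{n\times n}$ be symmetric positive definite. There is a problem (CALOP) with $s$ switching variables, $p$ affine inequality constraints and no equality constraints, such that $f$ is bounded below and LIKQ holds at every feasible point. From a suitable feasible starting point, Algo. 1 has a nondegenerate run with at least*
$$3^{\,s-8\sqrt s-9}\;2^{\,p-7\sqrt p-6}$$
*full steps, all with different signatures.*

*Proof.* **Parameters.** Put
$$k=\lceil\sqrt s\,\rceil,\quad B=\Big\lfloor\frac{s-2k-2}{k+5}\Big\rfloor,\qquad k'=\lceil\sqrt p\,\rceil,\quad B'=\Big\lfloor\frac{p-k'}{k'+5}\Big\rfloor .$$
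If $B\ge1$, then $B(k+5)\ge s-3k-6$ and $B\le\sqrt s$. Otherwise $s\le3k+6$, and we set $B=k=0$. The second pair of parameters is treated in the same way. In all cases,
$$Bk\ge s-8\sqrt s-9,\qquad B'k'\ge p-7\sqrt p-6 .$$
If $B=B'=0$, the claimed bound is at most one and a trivial problem suffices. Otherwise, take $q$ from Prop. 3.7 and put $K=Bk$.

**The problem.** Write $z^\pm=(|z|\pm z)/2$. Introduce a coordinate $x_o$ for each single variable. If it is of the first kind, add the switching variable $z_o=x_o$. If it is of the second kind, add the constraint $H_o=-x_o\le0$.

For the pairs, introduce coordinates $x_1,\dots,x_{K+1}$ and, with $\mu>0$, the switching variables
$$z_1=\frac{x_1}\mu,\qquad z_{i+1}=\frac{x_{i+1}-\lambda_iz_i^+-\lambda_i'z_i^-}{\mu},\qquad 1\le i\le K .$$
As last switching variable take, with $\Gamma>0$,
$$z_*=1+\sum_{i=1}^K\gamma_iz_i^++\Gamma\Big(|z_{K+1}|+\sum_{o\text{ of the first kind}}z_o^-\Big).$$
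If $B=0$, omit the chain and replace $z_*$ by the constant $1$.

We have used at most $s$ switching variables, $p$ constraints and $n$ coordinates. Fill up with switching variables equal to $1$, constraints $-1\le0$, and unused coordinates. The functions $z_1,\dots,z_{K+1},z_o,H_o$ have a triangular Jacobian with nonzero diagonal for every signature. No other switching variable or constraint can vanish. Hence LIKQ holds everywhere.

Consider
$$\Phi(x)=\hat q(x_O,x_2,\dots,x_{K+1})+\frac\mu2\|x\|^2+z_* .$$
The first two terms form a strictly convex quadratic function. An invertible affine change of $x$ turns it into $\frac12x^\top Qx$ plus a constant. Up to a constant, $\Phi$ then becomes $f_Q$ with $f=z_*\ge1$. Algo. 1 is invariant under this change, so we analyze it in the original coordinates, starting at $x=0$.

**The subproblems.** Identify $u_i=z_i^+$, $v_i=z_i^-$ and $w_o=x_o$. Suppose that $z_{K+1}$, all $z_o^-$ and the unused coordinates vanish. Then
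$$x_1=\mu z_1,\qquad x_{i+1}=\lambda_iu_i+\lambda_i'v_i+\mu z_{i+1},$$
where $z_i=u_i-v_i$ for $i\le K$. Thus $\Phi$ is given by a quadratic function $q_\mu(w)$ that does not depend on $\Gamma$. By Prop. 3.7(1), its gradient converges to $\nabla q$ as $\mu\to0$. Fix $\mu$ so small that the greedy run and Prop. 3.7(2,3) persist.

A set of variables containing at most one member of each pair corresponds to a signature. On its working space, the subproblem of Algo. 1 is the minimization of $q_\mu$ over these variables, without sign constraints. This subproblem is strictly convex, and the unused coordinates remain zero.

**The releases.** At a rest point, the slopes of the admissible releases are partial derivatives of $q_\mu$, with two exceptions: the releases of $z_{K+1}$ and the releases of a variable $z_o$ to the negative side. These slopes equal $\Gamma$ plus a number independent of $\Gamma$. Choose $\Gamma$ such that they are positive at all rest points of the run.

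If the next entering variable is of the second kind, it has the most negative slope among the constraints. Otherwise, all constraints have positive slopes by Prop. 3.7(2), and the entering variable has the most negative slope among the kinks. Its release is admissible because the run respects the pairs. In both cases, step 3 selects the entering variable of the greedy run.

**The steps.** Let $j$ be the entering variable and $S$ the current set of free variables. Both the current point and the minimizer over $S\cup\{j\}$ lie on the line $\nabla_Sq_\mu=0$ in this subspace. Since $\partial_jq_\mu<0$, the minimizer has the larger value of $w_j$. Hence step 2 follows the current segment of the ramp, until a free variable reaches zero or the ramp ends. The variable $z_*\ge1$ never blocks a step.

Consequently, Algo. 1 makes a full step of length zero, with step size one, at the origin and then follows the greedy run. It makes one full step per ramp and stops at the end by Prop. 3.7(3). The run is nondegenerate because all ramps are strict. By Prop. 2.1, the signatures of the full steps are different. ∎

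For $p=0$, the problem in Theo. 4.1 is unconstrained. Together with Prop. 2.1, the theorem shows that the largest number of iterations of a nondegenerate run, taken over all dimensions and problems, is
$$3^s\,2^p\,2^{-O(\sqrt{s+p})}.$$

## 5 An example and two classical methods

**Example 5.1** (A pulse). The first level in the proof of Lemma 3.4 works with $E=10$. This gives
$$q=\tfrac12(r_1+4\xi_3-1)^2+\tfrac12(r_2+2\xi_3-1)^2+5(\xi_3+\xi_4-4)^2+10\,\xi_3 .$$
Table 1 lists the breakpoints of its ordered run. The ramp of $\xi_3$ is the pulse. Note that $\psi$ is positive only in the interior of this ramp, where no release is considered. A block stacked below it is therefore reset while its carry variables are held at zero.

| Entering | $(r_1,r_2,\xi_3,\xi_4)$ | $\psi$ | Rest point |
|---|---|---|---|
| – | $(0,0,0,0)$ | $0$ | yes |
| $r_1$ | $(1,0,0,0)$ | $-2$ | yes |
| $r_2$ | $(1,1,0,0)$ | $-1$ | yes |
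| $\xi_3$ | $(0,1/2,1/4,0)$ | $1/2$ | no |
| $\xi_3$ | $(0,0,1/2,0)$ | $0$ | no |
| $\xi_3$ | $(0,0,6/5,0)$ | $0$ | yes |
| $\xi_4$ | $(0,0,0,18/5)$ | $0$ | no |
| $\xi_4$ | $(0,0,0,4)$ | $0$ | yes |
| $r_1$ | $(1,0,0,4)$ | $-2$ | yes |
| $r_2$ | $(1,1,0,4)$ | $-1$ | yes |

Table 1: The ordered run for Ex. 5.1.

Without kinks, Algo. 1 is the usual primal active set method. We obtain the following consequence for two of its classical forms.

**Corollary 5.2.** *Let $p\ge1$.*

*(a) There are a nonsingular matrix $A\in\mathbb R^{p\times p}$ and a vector $t$ such that the Lawson–Hanson algorithm [10] for $\min_{w\ge0}\|Aw-t\|$ visits at least $2^{p-7\sqrt p-6}$ supports.*

*(b) There is a simplex in $\mathbb R^p$ on which Wolfe's method [15] visits at least $2^{p-7\sqrt p-6}$ corrals. Here the method starts at the vertex of least norm and, at the point $x$, inserts the vertex $V$ that minimizes $x^\top V$.*

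*Proof.* We may assume $B'\ge1$. Take $q_\mu$ from the proof of Theo. 4.1 with $s=0$. Fill up to $p$ variables by adding separate terms $\frac12(w_i+1)^2$, whose variables never enter. The result is strictly convex, so it equals $\frac12\|Aw-t\|^2$ up to a constant, with $A$ nonsingular. The Lawson–Hanson algorithm starts at zero, selects the most negative derivative, and then performs steps 1 and 2 of Algo. 1. It therefore follows the greedy run. This proves (a).

For (b), let $A_i$ be the columns of $A$, and put $V_0=-t$ and $V_i=-t+CA_i$. Choose $C$ so large that $V_0$ is the unique vertex of least norm and $\sum_iw_i<C$ along the run. The point $x=Aw-t$ has the barycentric coordinates $w_i/C$, and its coordinate at $V_0$ stays positive. Moreover,
$$x^\top V_i=x^\top V_0+C\,\partial_i\big(\tfrac12\|Aw-t\|^2\big).$$
Hence Wolfe's method inserts the entering variables of the greedy run, and its minor cycles follow the ramps. ∎

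In both cases, the base $2$ is optimal, since there are only $2^p$ supports and fewer than $2^{p+1}$ corrals.

## 6 Summary and outlook

We have determined the worst-case growth rate of nondegenerate runs of CASM with the most violated release rule: each switching variable contributes a factor $3$, and each inequality a factor $2$. Under LIKQ, runs along vertices are limited to the factors $1+\sqrt2$ and $\phi$. The quadratic penalty, which guarantees that the subproblems are solvable, therefore raises the worst-case rate.

Three questions are left open here. First, our construction balances $O(\sqrt{s+p})$ shared variables against $O(\sqrt{s+p})$ blocks, and we do not know whether the resulting loss can be reduced to a polynomial factor. Second, the parameters are chosen by successive limit arguments, and we have not bounded their encoding length. Third, the lower bound concerns one release rule and its dependence on scaling. It does not exclude a smaller rate for rules that are invariant under scaling, such as steepest descent in the norm defined by $Q$.
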